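# Integral control of port-Hamiltonian systems with unknown energy: which variables must be measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral controller of Ferguson, Donaire and Middleton regulates a non-passive output without using any parameter of the Hamiltonian, but it feeds back energy variables such as momenta and fluxes. This paper determines when such measurements are needed, and how many. The plants considered have known constant structure matrices, damping in the actuated directions, and no undamped mode for any strongly convex Hamiltonian. Each sensor reads a linear function either of the state or of the gradient of the Hamiltonian. We ask for one finite-dimensional, time-invariant $C^1$ controller that rejects constant disturbances for every strongly convex Hamiltonian, separable or not, with global asymptotic and local exponential stability. Such a controller exists if and only if a linear matrix inequality is feasible. It can then be chosen to preserve the port-Hamiltonian form, with one state per input. The least number of state sensors is found in closed form. If disturbances act on all states and the problem is solvable, this number equals the number of regulated outputs that are linearly independent modulo the passive output.

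## I. INTRODUCTION

A port-Hamiltonian (pH) model separates two kinds of data [2]. The structure matrices record how the elements are connected and where energy is lost. The Hamiltonian records masses, stiffnesses, inductances and capacitances, which may be nonlinear and poorly known. It is therefore useful to have controllers that depend only on the structure matrices.

For the passive output such controllers are well known. With constant structure matrices and a convex Hamiltonian, a PI law is stable for all positive gains [3]; see [4], [5] for related designs. Integral action on non-passive outputs was first obtained through a change of coordinates that involves the Hamiltonian [6], [7]. General nonlinear designs also use information about the plant. Low-gain integral control needs a plant-dependent gain bound [8], and forwarding uses a model [9], [10].

Ferguson, Donaire and Middleton [1] avoided the change of coordinates by letting the controller energy depend on the actuated state. Later work with Ortega removed separability and convexity under detectability hypotheses [11], and removed the need to know the damping exactly for matched disturbances [12]. These papers give sufficient conditions and allow certain state-dependent matrices. To reject matched disturbances, all three feed back the actuated state itself, that is, a momentum or flux rather than a velocity or current. Computing the former from the latter requires the Hamiltonian. Yet a variant in [1], which handles only unmatched disturbances, needs no such measurement.

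This raises a question that, to our knowledge, has not been considered: *which variables must be measured for one controller to work for every Hamiltonian?* We answer it for constant structure matrices that satisfy Assumptions 1 and 2 below. The regulated output, the disturbance subspace and the two sensor matrices are arbitrary. The controllers are finite-dimensional, time-invariant and $C^1$. For every strongly convex Hamiltonian they must give global asymptotic and local exponential stability.

Proposition 1 gives necessary and sufficient conditions for this problem. It also shows that the coupled energy of [1] is a complete design method: if any controller solves the problem, one of that type does. Proposition 2 gives the least number of state sensors. Proposition 3 bounds the transient of linear controllers from below when a sign condition fails. Proposition 4 treats plants of [1] whose unactuated block is zero. There, a rank condition assumed in [1] turns out to be necessary for every controller in our class, even for separable Hamiltonians.

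The steady-state equations used below are those of classical regulator theory [13], [14]. The idea of deducing a sign condition from stability against all energy functions comes from the theory of H-stable matrices [15], [16] and from converse passivity theorems [17], [18]. The new contribution is the exact relation between regulation, sensors and that sign.

Section II collects basic results, and Section III contains the main result. Section IV interprets it as a requirement on sensors. Examples are given in Section V and conclusions in Section VI.

## II. BASIC RESULTS

### A. Port-Hamiltonian systems

We consider systems

$$\dot x=F\nabla H(x)+Gu-d,\qquad F=J-R, \tag{1}$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrices $J=-J^\top$, $R=R^\top\ge0$ and $G$ are constant, $G$ has full column rank, and $d$ is a constant disturbance. The components of $x$ are the *energy variables*, and those of $e=\nabla H(x)$ are the *efforts*. The passive output is $y=G^\top e$.

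A function $H$ is called *admissible* if it is $C^2$ and $\nabla^2H\ge\delta I$ for some $\delta>0$, which may depend on $H$. Its gradient is then a bijection. The shifted Hamiltonian [3]

$$H^{\bar x}(x)=H(x)-H(\bar x)-\nabla H(\bar x)^\top(x-\bar x)$$

is positive definite about $\bar x$ and radially unbounded.

### B. Integral action with a coupled energy

The plants of [1] have $x=\operatorname{col}(x_1,x_2)\in\mathbb R^m\times\mathbb R^p$ and

$$F=\begin{bmatrix}J_1-R_1&J_{12}\\-J_{12}^\top&J_2-R_2\end{bmatrix},\qquad G=\begin{bmatrix}I\\0\end{bmatrix}, \tag{2}$$

with $R_1>0$ and $\operatorname{rank}J_{12}=p$. The output $e_2=\nabla_{x_2}H$ is regulated by

$$u=(J_1-R_1)E\,\nabla H_c(E^\top x_1-\zeta),\qquad \dot\zeta=E^\top J_{12}e_2, \tag{3}$$

where $E^\top J_{12}$ is invertible. For constant matrices, the same law (3) works for every admissible $H$ of the separable form $H_1(x_1)+H_2(x_2)$.

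### C. Two facts from linear algebra

The *radical* of a quadratic form is the kernel of its symmetric bilinear form. If the form is semidefinite, every vector at which it vanishes lies in the radical.

**Lemma 1.** If $A^\top V$ is symmetric and positive definite, then $QV=A$ for some $Q=Q^\top>0$.

*Proof.* Take $Q=A(A^\top V)^{-1}A^\top+I-V(V^\top V)^{-1}V^\top$. ∎

The next result is the non-strict projection lemma [19]. We include a proof for completeness.

**Lemma 2.** Let $q$ be a quadratic form on a finite-dimensional space $V$, and let $\alpha,\beta$ be linear maps from $V$ to Euclidean spaces. Suppose that $q\le0$ on $\ker\alpha$ and on $\ker\beta$. Suppose also that every $v\in\ker\alpha\cap\ker\beta$ with $q(v)=0$ lies in the radical of $q$. Then there is a matrix $X$ such that

$$q(v)-(\alpha v)^\top X\beta v\le0\quad\text{for all }v\in V.$$

*Proof.* The space $V_0=\ker\alpha\cap\ker\beta$ is the sum of a subspace of the radical and a subspace on which $q$ is negative definite. It therefore has a $q$-orthogonal complement $V'$. Write $V'=V_1\oplus V_2\oplus V_3$, with $V_1=V'\cap\ker\alpha$ and $V_2=V'\cap\ker\beta$.

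The map $\alpha$ is injective on $V_2\oplus V_3$, and $\beta$ is injective on $V_1\oplus V_3$. Hence $(\alpha v)^\top X\beta v$ can be made equal to any bilinear function of $(v_2,v_3)$ and $(v_1,v_3)$. The difference $q(v)-q(v_0)-q(v_1)-q(v_2)$ is such a function. Subtracting it from $q(v)$ leaves $q(v_0)+q(v_1)+q(v_2)\le0$. ∎

## III. INTEGRAL ACTION FOR ALL HAMILTONIANS

### A. Problem formulation

The disturbance in (1) belongs to a given subspace $\mathcal D\subseteq\mathbb R^n$. The regulated output and the two measured outputs are

$$y_d=Ce,\qquad y_e=Me,\qquad y_x=Sx .$$

The rows of $S$ are called *state sensors*, and $S=0$ is allowed. The designer knows $F,G,C,M,S$ and $\mathcal D$, but not $H$ or $d$. We consider controllers

$$\dot\xi=\phi(\xi,y_e,y_x),\qquad u=\psi(\xi,y_e,y_x), \tag{4}$$

with $\phi,\psi$ of class $C^1$ and $\xi\in\mathbb R^k$ for any $k$.

**Definition 1.** The controller (4) is a *universal regulator* if, for every admissible $H$ and every $d\in\mathcal D$, the closed loop has a globally asymptotically stable and locally exponentially stable equilibrium at which $y_d=0$.

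**Assumption 1.** $\ker R\subseteq\ker G^\top$.

**Assumption 2.** $F$ is invertible, and $a^\top Jb=0$ for all $a,b\in\ker R$.

**Remark 1.** Assumption 1 corresponds to $R_1>0$ in (2). If $y$ is measured, it can be arranged by the feedback $u=-y+u'$. Given Assumption 1, Assumption 2 is necessary for Definition 1. To see this, take $d=0$.

- If $Fa=0$ with $a\ne0$, then $a\in\ker R$, and $a^\top x$ is conserved for every input.
- If $a_1^\top Ja_2=1$ with $a_1,a_2\in\ker R$, Lemma 1 gives $Q>0$ with $QJa_2=a_1$ and $QJa_1=-a_2$. For $H=\frac12x^\top Qx$, the quantity $(a_1^\top x)^2+(a_2^\top x)^2$ is conserved for every input.

Assumption 2 is the H-stability condition of [16]. For (2), it says that the form $J_2$ vanishes on $\ker R_2$.

### B. Solvability conditions

Put $B=F^{-1}G$. For $\Gamma\in\mathbb R^{m\times n}$ define

$$\Pi_\Gamma=F^{-1}-B\Gamma,\qquad \pi_\Gamma(f)=f^\top\Pi_\Gamma f .$$

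Since $F\Pi_\Gamma+G\Gamma=I$, the constant input $\Gamma d$ produces the steady-state effort $\Pi_\Gamma d$.

**Proposition 1.** Under Assumptions 1 and 2, a universal regulator exists if and only if some $\Gamma$ satisfies

$$\begin{aligned}
&\text{(C1)}&& C\Pi_\Gamma f=0&&\text{for all } f\in\mathcal D,\\
&\text{(C2)}&& \Gamma f=0&&\text{for all } f\in F\ker M,\\
&\text{(C3)}&& \Gamma f=0&&\text{for all } f\in (F\ker R)\cap\ker S,\\
&\text{(C4)}&& \pi_\Gamma(f)\le0&&\text{for all } f\in\ker S .
\end{aligned}$$

In that case there are constant matrices $E^\top=XS$ and $K$ such that, for every admissible $H_c:\mathbb R^m\to\mathbb R$, the controller

$$u=K\nabla H_c(E^\top x-\zeta),\qquad \dot\zeta=u-\Gamma(Fe+Gu) \tag{5}$$

is a universal regulator. The closed loop is a pH system with Hamiltonian $H(x)+H_c(E^\top x-\zeta)$.

Conditions (C1)–(C3) are linear equations in $\Gamma$, and (C4) is a linear matrix inequality. Condition (C1) is the regulator equation. Condition (C2) gives $\Gamma F=LM$ for some $L$, so (5) uses only $y_e$ and $y_x$.

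The other two conditions concern the directions that the state sensors miss. In steady state, a disturbance $f$ supplies the power $-\pi_\Gamma(f)$ to the plant. Thus (C4) says that no such direction extracts power. Condition (C3) says that a flow produced by undamped efforts in such a direction must not change the steady-state input.

We record three facts for the proof.

**(F1)** If $B^\top f=0$ or $\Gamma f=0$, then $\pi_\Gamma(f)=-a^\top Ra$, where $a=F^{-1}f$.

**(F2)** Let $f=Fa$ with $a\in\ker R$. Then $F^{-\top}f=-a$, and so

$$B^\top f=0,\qquad \pi_\Gamma(f)=0,\qquad (\Pi_\Gamma+\Pi_\Gamma^\top)f=-B\Gamma f.$$

Such an $f$ lies in the radical of $\pi_\Gamma$ exactly when $\Gamma f=0$.

**(F3)** Define the power form

$$q(e,u)=e^\top(Fe+Gu)=-e^\top Re+e^\top Gu .$$

Its radical contains $\ker R\times\{0\}$. For small $\tau>0$, it is positive definite on the $m$-dimensional subspace $\{(\tau Gu,u):u\in\mathbb R^m\}$.

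### C. Integral control

We first use the measured directions to extend (C4) to the whole space.

**Lemma 3.** If $\Gamma$ satisfies (C3) and (C4), there is a matrix $X$ such that $\Gamma'=\Gamma+XS$ satisfies $\pi_{\Gamma'}\le0$ on $\mathbb R^n$ and $\Gamma'=0$ on $F\ker R$.

*Proof.* We have $\pi_{\Gamma'}(f)=\pi_\Gamma(f)-(B^\top f)^\top XSf$. The form $\pi_\Gamma$ is nonpositive on $\ker B^\top$ by (F1), and on $\ker S$ by (C4). If it vanishes at a vector $f$ in both kernels, then $f\in F\ker R$ by (F1). This $f$ lies in the radical by (C3) and (F2). Lemma 2 now gives $X$.

By (F2), the semidefinite form $\pi_{\Gamma'}$ vanishes on $F\ker R$. That space therefore lies in its radical, and (F2) gives $\Gamma'=0$ on it. ∎

*Proof of Proposition 1, sufficiency.* Take $X$ and $\Gamma'$ from Lemma 3, and put

$$E^\top=XS,\qquad \rho(e,u)=u-\Gamma'(Fe+Gu).$$

If $\rho(e,u)=0$, then $e=\Pi_{\Gamma'}f$ with $f=Fe+Gu$, so $q(e,u)=\pi_{\Gamma'}(f)\le0$. Since $\Gamma'F$ vanishes on $\ker R$, there is $\varepsilon>0$ with $\varepsilon|\Gamma'Fe|^2\le\frac12e^\top Re$ for all $e$.

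The form $q+\varepsilon|\rho|^2$ is thus nonpositive on $\{\rho=0\}$ and on $\{u=0\}$. On the second subspace it vanishes only on $\ker R\times\{0\}$, which lies in its radical. Lemma 2 gives a matrix $W\in\mathbb R^{m\times m}$ such that

$$q(e,u)-\rho(e,u)^\top Wu\le-\varepsilon|\rho(e,u)|^2\quad\text{for all }(e,u). \tag{6}$$

If $Wu=0$, then $q(e,u)\le0$ for every $e$, and $u=0$ by (F3). So $W$ is invertible, and we set $K=W^{-1}$.

Let $z=E^\top x-\zeta$ and $\eta=\nabla H_c(z)$, so that $u=K\eta$. Then $\dot z=-\rho(e,u)-E^\top d$, and the closed loop is

$$\begin{bmatrix}\dot x\\\dot z\end{bmatrix}=\begin{bmatrix}F&GK\\\Gamma'F&(\Gamma'G-I)K\end{bmatrix}\begin{bmatrix}\nabla H\\\nabla H_c\end{bmatrix}-\begin{bmatrix}I\\E^\top\end{bmatrix}d. \tag{7}$$

By (6), the structure matrix in (7) has negative semidefinite symmetric part. Hence (7) is a pH system. This property is preserved by the linear change back to $(x,\zeta)$.

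Define $(\bar x,\bar z)$ by $\nabla H(\bar x)=\Pi_\Gamma d$ and $K\nabla H_c(\bar z)=\Gamma d$. This is an equilibrium of (7), and $y_d=0$ there by (C1). Let a tilde denote deviation from the equilibrium, and put $\mathcal W=H^{\bar x}+H_c^{\bar z}$. By (6),

$$\dot{\mathcal W}=q(\tilde e,\tilde u)-\tilde\eta^\top\rho(\tilde e,\tilde u)\le-\varepsilon|\dot z|^2 .$$

The equilibrium is therefore stable, and all solutions are bounded.

Consider a solution along which $\mathcal W$ is constant. Then $z$ and $\tilde u$ are constant, and $\rho(\tilde e,\tilde u)=0$ reads $\tilde u=\Gamma'\dot x$. Since $x$ is bounded, $\tilde u=0$, and hence $z=\bar z$.

It follows that $\dot x=F\tilde e$ and $0=\dot{\mathcal W}=-\tilde e^\top R\tilde e$. So $\tilde e(t)\in\ker R$ for all $t$. By Assumption 2, $\dot x=J\tilde e$ is orthogonal to $\ker R$. Consequently

$$\big(x(t)-x(0)\big)^\top\big(\nabla H(x(t))-\nabla H(x(0))\big)=0 .$$

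Strong convexity makes $x$ constant, and $F\tilde e=0$ then gives $x=\bar x$. LaSalle's principle yields global asymptotic stability.

Finally, the linearization at the equilibrium is (7) with $d=0$ and positive definite quadratic $H$ and $H_c$. It is asymptotically stable by what has just been proved. Hence the equilibrium is locally exponentially stable. ∎

**Remark 2.** The controller gain is unrestricted, since $H_c$ is any admissible function. If $S=I$, one may take $E^\top=-\Gamma$. This gives $\dot z=\Gamma d-u$, which is a standard disturbance observer [20]. The content of Proposition 1 lies in the case of incomplete measurements.

### D. Necessity

*Proof of Proposition 1, necessity.* Let (4) be a universal regulator. Take $H_0=\frac12|x|^2$ and $d=0$. Let $(\bar x,\bar\xi)$ be the closed-loop equilibrium and $A_0$ its Jacobian, which is Hurwitz. Linearizing the controller at this point, and writing $s$ for differentiation, gives

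$$s\xi=A_c\xi+B_eMe+B_xSx,\qquad u=C_c\xi+D_eMe+D_xSx. \tag{8}$$

We treat $e$ and $x$ in (8) as independent, and define the subspaces

$$\begin{aligned}
\mathcal K&=\{(e,u):\text{ (8) holds with }s=0\text{ for some }x,\xi\},\\
\mathcal R_s&=\{(e,u):\text{ (8) and }sx=Fe+Gu\text{ hold for some }x,\xi\},\qquad s>0 .
\end{aligned}$$

*Step 1. If $(e,u)\in\mathcal K$ and $d:=Fe+Gu\in\mathcal D$, then $Ce=0$.*

Let $x,\xi$ be the corresponding vectors, and put $w=e-x$. Consider the Hamiltonian $H_0+\tau w^\top(\cdot)$ with the disturbance $\tau d$. The implicit function theorem gives a $C^1$ curve of closed-loop equilibria through $(\bar x,\bar\xi)$, parametrized by $\tau$. Its tangent is the unique solution of the linearized equilibrium equations, which is $(x,\xi)$. A system with a globally attractive equilibrium has no other equilibrium, so $y_d=0$ along the curve. Differentiating at $\tau=0$ gives $C(x+w)=Ce=0$.

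*Step 2. The form $q$ is nonpositive on $\mathcal R_s$.*

Suppose that $q(e,u)=s\,e^\top x>0$. Lemma 1 gives $Q>0$ with $Qx=e$. The admissible Hamiltonian

$$H_Q(v)=\bar x^\top(v-\bar x)+\tfrac12(v-\bar x)^\top Q(v-\bar x) \tag{9}$$

has the same gradient at $\bar x$ as $H_0$. It therefore has the same closed-loop equilibrium and the same linearized controller. Its closed-loop Jacobian has the eigenvector $(x,\xi)$ with eigenvalue $s>0$. This contradicts Definition 1.

*Step 3. Let $\mathcal N=\ker M+(\ker R\cap\ker SF)$ and $a\in\mathcal N$. Then $(a,0)\in\mathcal K$. If also $SFa=0$, then $(a,0)\in\mathcal R_s$ for every $s>0$.*

It suffices to treat the two summands of $\mathcal N$ separately. For $a\in\ker M$, take $\xi=0$, with $x=0$ for the first claim and $x=Fa/s$ for the second.

For the other summand, note that $\mathcal R_s$ is defined by $n+m+k$ linear equations in $2n+m+k$ unknowns. A solution with $(e,u)=0$ has $x=0$, and then $\xi=0$ because $s$ is not an eigenvalue of $A_0$. Hence $\dim\mathcal R_s\ge n$. By (F3), no subspace on which $q\le0$ has dimension greater than $n$. So $\mathcal R_s$ is a maximal nonpositive subspace, and it contains the radical of $q$. In particular, $(a,0)\in\mathcal R_s$ for all $a\in\ker R$.

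If also $SFa=0$, the corresponding $x=Fa/s$ has $Sx=0$. The corresponding controller state $\xi_s$ then satisfies

$$\begin{bmatrix}A_c-sI\\C_c\end{bmatrix}\xi_s=-\begin{bmatrix}B_e\\D_e\end{bmatrix}Ma .$$

The matrix $\operatorname{col}(A_c,C_c)$ is injective because $A_0$ is invertible. Thus $\xi_s$ stays bounded as $s\to0$. Any limit point, together with $x=0$, shows that $(a,0)\in\mathcal K$.

*Step 4. Construction of $\Gamma$.*

For $f\in\mathbb R^n$ and $\operatorname{Re}s\ge0$, the equations (8) together with

$$e=x,\qquad sx=Fe+Gu-f$$

have a unique solution, because $A_0$ is Hurwitz. Write $(e,u)=T(s)f$. The matrix $T(s)$ is continuous in $s$. Moreover, $T(0)$ maps into $\mathcal K$, and $[F\ \ G]\,T(0)=I$. If $Sf=0$ and $s>0$, replacing $x$ by $x+f/s$ shows that $T(s)f\in\mathcal R_s$.

Choose a complement $\mathcal V$ of $F\mathcal N$ in $\mathbb R^n$ such that

$$\ker S=(\ker S\cap F\mathcal N)\oplus(\ker S\cap\mathcal V).$$

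Define

$$\Theta(Fa+v)=(a,0)+T(0)v,\qquad a\in\mathcal N,\ v\in\mathcal V .$$

Then $[F\ \ G]\,\Theta=I$, so $\Theta=\operatorname{col}(\Pi_\Gamma,\Gamma)$ for some $\Gamma$. Conditions (C2) and (C3) hold by construction. By Step 3, $\Theta$ maps into $\mathcal K$, so Step 1 gives (C1).

Finally, let $f=Fa+v\in\ker S$. Then $SFa=0$ and $Sv=0$, so $(a,0)+T(s)v\in\mathcal R_s$. Applying Step 2 and letting $s\to0$ gives $\pi_\Gamma(f)=q(\Theta f)\le0$, which is (C4). ∎

## IV. INTERPRETATION OF THE CONDITIONS AS SENSOR REQUIREMENTS

### A. The number of state sensors

Conditions (C1) and (C2) do not involve $S$. If they have no solution, no choice of state sensors helps. Otherwise, fix a solution $\Gamma_0$ and define

$$\begin{aligned}
\mathcal D_M&=\mathcal D+F\ker M,&\qquad \mathcal E&=\ker C\cap\operatorname{im}B,\\
\mathcal Z&=\mathcal D_M\cap\mathcal E^\perp,&\qquad \mathcal L&=\mathcal D_M\cap F\ker R .
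\end{aligned}$$

Let $\pi$ be the restriction of $\pi_{\Gamma_0}$ to $\mathcal Z$, and let $\Lambda$ be the restriction of $CB\Gamma_0$ to $\mathcal L$. By (F2), $\mathcal L\subseteq\mathcal Z$ and $\pi=0$ on $\mathcal L$.

A matrix $\Gamma_0+\Delta$ solves (C1) and (C2) exactly when $\Delta=0$ on $F\ker M$ and $B\Delta\mathcal D_M\subseteq\mathcal E$. Hence $\pi$ and $\Lambda$ do not depend on the choice of $\Gamma_0$. Let $n_+(\pi)$ be the number of positive squares of $\pi$, and let $\mathcal L_0$ be the intersection of $\mathcal L$ with the radical of $\pi$.

**Proposition 2.** Let Assumptions 1 and 2 hold, and let (C1) and (C2) be solvable.

(i) A universal regulator exists if and only if

$$\pi\le0\ \text{ on }\mathcal Z\cap\ker S\qquad\text{and}\qquad\Lambda=0\ \text{ on }\mathcal L\cap\ker S. \tag{10}$$

(ii) The least rank of a matrix $S$ for which one exists is

$$\sigma=n_+(\pi)+\operatorname{rank}\Lambda|_{\mathcal L_0}.$$

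*Proof.* (i) Necessity follows from (C3) and (C4). Conversely, assume (10).

Let $P$ be a projection onto $F\ker M+(\mathcal L\cap\ker S)$. The matrix $CB\Gamma_0$ vanishes on this space. Hence $\Gamma_1=\Gamma_0(I-P)$ solves (C1) and (C2), and it vanishes on $\operatorname{im}P$.

Let the columns of $Y$ span $\ker CB$, so that $\operatorname{im}BY=\mathcal E$. We apply Lemma 2 to $\pi_{\Gamma_1}$ on $\mathcal U=\mathcal D_M\cap\ker S$, with $\alpha=(BY)^\top$ and $\beta=I-P$. The form is nonpositive on $\ker\alpha=\mathcal Z\cap\ker S$ by (10), and on $\ker\beta$ by (F1). The vectors of $\ker\beta$ at which it vanishes lie in the radical, by (F1) and (F2). We obtain a matrix

$$\Gamma_2=\Gamma_1+YX_1(I-P)$$

that solves (C1) and (C2), vanishes on $\operatorname{im}P$, and has $\pi_{\Gamma_2}\le0$ on $\mathcal U$.

Choose $N$ with $\ker N=\mathcal D_M$. Then $\Gamma_2$ satisfies (C3) and (C4) with $\operatorname{col}(S,N)$ in place of $S$. Lemma 3 gives $\Gamma'=\Gamma_2+XS+X'N$ with $\pi_{\Gamma'}\le0$ and with $\Gamma'=0$ on $F\ker R$. The matrix $\Gamma=\Gamma_2+X'N$ agrees with $\Gamma_2$ on $\mathcal D_M$ and with $\Gamma'$ on $\ker S$. It therefore satisfies (C1)–(C4).

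(ii) Suppose that (10) holds, and put $\mathcal Z'=\mathcal Z\cap\ker S$. The form $\pi$ is nonpositive on $\mathcal Z'+\mathcal L_0$, so this space has codimension at least $n_+(\pi)$ in $\mathcal Z$. Since $\Lambda$ vanishes on $\mathcal Z'\cap\mathcal L_0$,

$$\dim(\mathcal Z'+\mathcal L_0)-\dim\mathcal Z'\ge\operatorname{rank}\Lambda|_{\mathcal L_0}.$$

Hence $\operatorname{rank}S\ge\dim\mathcal Z-\dim\mathcal Z'\ge\sigma$.

For the converse, split $\mathcal Z=\mathcal Z_+\oplus\mathcal Z_-\oplus\mathcal Z_0$ into $\pi$-orthogonal positive, negative and radical parts. Choose $\mathcal Y\subseteq\mathcal Z_0$, of codimension $\operatorname{rank}\Lambda|_{\mathcal L_0}$ in $\mathcal Z_0$, with $\mathcal Y\cap\mathcal L_0=\ker\Lambda|_{\mathcal L_0}$. Then choose $S$ of rank $\sigma$ with $\mathcal Z\cap\ker S=\mathcal Z_-\oplus\mathcal Y$. The first condition in (10) holds. Any $f\in\mathcal L\cap\ker S$ has $\pi(f)=0$, so it lies in $\mathcal Y\cap\mathcal L_0$, and $\Lambda f=0$. ∎

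**Corollary 1.** Let Assumptions 1 and 2 hold, let $\mathcal D=\mathbb R^n$, and let $C$ have full row rank $p$. Then (C1) and (C2) are solvable if and only if $\operatorname{rank}CB=p$ and $\ker M\subseteq\ker C$. In that case

$$\sigma=\operatorname{rank}[\,G\ \ C^\top]-m .$$

In particular, effort measurements alone suffice exactly when $y_d$ is a linear function of the passive output.

*Proof.* Condition (C1) reads $CB\Gamma=CF^{-1}$, which forces $\operatorname{rank}CB=p$. With (C2), it also gives $Ca=0$ on $\ker M$. Conversely, $\Gamma_0=(CB)^\dagger CF^{-1}$ is a solution under these two conditions.

Now $\mathcal Z=\mathcal E^\perp=F^\top\ker G^\top\oplus\operatorname{im}C^\top$. Let $f=F^\top a+C^\top b$ with $G^\top a=0$. Then $\Pi_{\Gamma_0}^\top f=(I-G\Gamma_0)^\top a=a$, and so

$$\pi(f)=-a^\top Ra+b^\top Ca. \tag{11}$$

Let $\nu$ be the rank of $C$ on $\ker G^\top$, so that $\nu=\operatorname{rank}[G\ \ C^\top]-m$. The form (11) is nonpositive on $\{Ca=0\}$, which has codimension $\nu$. For large $\tau$, it is positive definite on the pairs $(a,\tau Ca)$ with $a$ in a complement of $\ker C\cap\ker G^\top$ in $\ker G^\top$. Thus $n_+(\pi)=\nu$.

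The elements of $\mathcal L$ have $b=0$ and $a\in\ker R$, and on them $\Lambda f=-Ca$. By (11), those in the radical have $Ca=0$. Hence $\Lambda$ vanishes on $\mathcal L_0$. ∎

### B. The cost of a missing sensor

When the sign condition in (10) fails, there is a quantitative obstruction even for a bounded family of Hamiltonians.

Consider a linear controller (8) that stabilizes the plant with $e=Qx$, where $Q>0$. Fix $f\in\ker S$. Let $e(s)$ be determined by (8), $e=Qx$ and $sx=Fe+Gu-f$. Put

$$h(s)=f^\top e(s),\qquad Q_\mu=(Q^{-1}+\mu ff^\top)^{-1},\quad \mu\ge0 .$$

The matrix $Q_\mu$ describes extra inertia or capacitance in the unmeasured direction $f$.

**Lemma 4.** If $\operatorname{Re}s>0$ and $\mu sh(s)=1$, then $s$ is a closed-loop eigenvalue for the plant with $e=Q_\mu x$.

*Proof.* Put $x'=x+f/s$. Then $sx'=Fe+Gu$ and $Sx'=Sx$. Moreover, $x'=Q^{-1}e+\mu ff^\top e=Q_\mu^{-1}e$, which is nonzero. So $(x',\xi)$ is an eigenvector. ∎

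**Proposition 3.** Under the hypotheses of Proposition 2, let $f\in\mathcal D\cap\mathcal Z\cap\ker S$ have $\gamma=\pi(f)>0$. Suppose that a linear controller (8) stabilizes the plants $e=Q_\mu x$ for all $0\le\mu\le\bar\mu$, where $\bar\mu>0$. Suppose also that it rejects the disturbance $d=f$ from $y_d$ when $\mu=0$. Then the response to this disturbance, for $\mu=0$ and zero initial state, satisfies

$$\int_0^\infty\big|f^\top\big(e(t)-e(\infty)\big)\big|\,dt\ \ge\ \frac{\gamma^2\bar\mu}{4}.$$

*Proof.* Rejection gives $e(\infty)-\Pi_{\Gamma_0}f\in\mathcal E$, so $f^\top e(\infty)=\gamma$. By Lemma 4, $sh(s)<1/\bar\mu$ for all real $s>0$. At $s=2/(\gamma\bar\mu)$ this gives $h(s)<\gamma/2$. Since $h(s)/s$ is the Laplace transform of $f^\top e(t)$,

$$\int_0^\infty \exp(-st)\big(\gamma-f^\top e(t)\big)\,dt=\frac{\gamma-h(s)}{s}>\frac{\gamma^2\bar\mu}{4}.\qquad∎$$

Thus the nominal transient grows at least linearly with the range of uncertainty, whatever the order or gain of the linear controller.

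## V. EXAMPLES

### A. Electrical network

Take the circuit of [1], with flux $x_1$, charge $x_2$ and resistance $r>0$, and add a leakage conductance $g\ge0$:

$$\dot x_1=-re_1-e_2+u-d_1,\qquad \dot x_2=e_1-ge_2-d_2 .$$

Both disturbances are present, and $y_d=y_e=e_2$. Here $\Pi_{\Gamma_0}d=(d_2,0)$, $\mathcal Z=\mathbb R^2$ and $\pi(f)=f_1f_2$. By Proposition 2, a single sensor $c_1x_1+c_2x_2$, with $(c_1,c_2)\ne0$, admits a universal regulator exactly when

$$c_1c_2\ge0,\qquad\text{and in addition } c_1\ne0\text{ if }g=0 .$$

For such a sensor with $c_1,c_2\ge0$, a regulator is

$$u=-(rc_1+c_2)\nabla H_c(c_1x_1+c_2x_2-\zeta),\qquad\dot\zeta=-(c_1+gc_2)\,y_d .$$

Indeed, it gives

$$\dot{\mathcal W}=-r(\tilde e_1+c_1\tilde\eta)^2-g\tilde e_2^2-c_1c_2\tilde\eta^2 ,$$

and $\dot z$ vanishes wherever this form does. After rescaling $\zeta$, the proof in Section III-C applies.

The choice $(c_1,c_2)=(1,0)$ recovers (3). With leakage, the charge can replace the flux. The flux sensor lies on the boundary of the feasible set: the sensor $x_1-\varepsilon x_2$ admits no universal regulator for any $\varepsilon>0$. This last statement concerns all admissible Hamiltonians, including those that couple $x_1$ and $x_2$.

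### B. Mechanical systems

Consider (2) with $J_2=R_2=0$ and $y_d=e_2$. This includes the mechanical systems of [1] with constant matrices, where $x_1$ is the momentum and $x_2$ the configuration. Assumptions 1 and 2 hold. Suppose that $S_1x_1$ is the measured part of the momentum. In this case the obstruction already appears for separable Hamiltonians.

**Proposition 4.**

(i) If $\operatorname{rank}S_1J_{12}=p$, there is a universal regulator for $\mathcal D=\mathbb R^n$ that measures only $y_d$ and $S_1x_1$.

(ii) If $\operatorname{rank}S_1J_{12}<p$, no controller (4) meets the requirements of Definition 1 for all separable admissible Hamiltonians of degree two and all matched disturbances. This holds even if it also measures $x_2$ and every effort.

*Proof.* (i) The equations $F^\top a+C^\top b=0$ and $G^\top a=0$ force $a=0$ and $b=0$, so $\operatorname{rank}CB=p$. The proof of Corollary 1 gives

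$$\mathcal Z=\operatorname{im}J_{12}\times\mathbb R^p,\qquad \mathcal L=\operatorname{im}J_{12}\times\{0\}.$$

Hence $\mathcal L\cap\ker S=\{0\}$ and $\mathcal Z\cap\ker S=\{0\}\times\mathbb R^p$. On the latter space $\pi=0$ by (11). So (10) holds.

(ii) Suppose that such a controller exists, and linearize it as in Section III-D, with $Q=I$. Choose $a\ne0$ with $S_1J_{12}a=0$, and put $f=\operatorname{col}(J_{12}a,0)\in\ker S$. The second block row of the plant gives $se_2(s)=-J_{12}^\top e_1(s)$, so

$$h(s)=-s\,a^\top e_2(s).$$

Step 1 of Section III-D uses only separable Hamiltonians of degree two, and it gives $e_2(0)=0$. Also, $sh(s)\to-|f|^2\neq0$ as $s\to\infty$. Hence $sh(s)$ has a zero of finite order $\ell\ge3$ at the origin.

We finish with the classical root-locus argument. Near zero, write $sh(s)=c\,w(s)^\ell$, with $c\ne0$ and $w$ analytic, $w(0)=0$, $w'(0)=1$. The equation $cw^\ell=1/\mu$ has a solution with $|\arg w|\le\pi/3$. For large $\mu$, the corresponding $s$ has positive real part. By Lemma 4, the equilibrium is unstable for the Hamiltonian (9) with the matrix $Q_\mu$. This Hamiltonian is separable, which is a contradiction. ∎

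For separable $H$, part (i) follows from [1]. Part (ii) shows that the requirement in [1], that $E^\top x_1$ be available with $E^\top J_{12}$ invertible, cannot be avoided by any controller of the form (4).

The situation changes if only unmatched disturbances act and $y$ is measured. Then

$$\Gamma_0=[\,0\ \ \ (J_1-R_1)J_{12}(J_{12}^\top J_{12})^{-1}]$$

solves (C1) and (C2), and it gives $\pi=0$ and $\Lambda=0$. Hence $\sigma=0$, in agreement with the control-by-interconnection form of the controller in [1].

### C. Three tanks

The following plant is outside the class of [1], and its regulated output has relative degree three for separable $H$. Three tanks in series have contents $x_i$ and pressures $e_i$:

$$F=-\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad y_d=y_e=e_3,\qquad\mathcal D=\mathbb R^3 .$$

Corollary 1 gives $\sigma=1$, and

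$$\pi(f)=f_1f_2+2f_1f_3+f_2f_3 .$$

This form is indefinite on each coordinate plane and zero on each axis. So for a universal regulator, measuring the content of one tank is never enough, while measuring any two is.

The total content is a sufficient single sensor, since $\pi(f)=-(f_2+f_3)^2-f_3^2$ when $f_1+f_2+f_3=0$. A universal regulator is

$$u=-\nabla H_c(x_1+x_2+x_3-\zeta),\qquad \dot\zeta=-y_d ,$$

for which

$$\dot{\mathcal W}=-\big(\tilde e_1+\tfrac{\tilde\eta}2\big)^2-\big(\tilde e_1-\tilde e_2+\tfrac{\tilde\eta}2\big)^2-\big(\tilde e_2-\tilde e_3+\tfrac{\tilde\eta}2\big)^2-\tfrac{\tilde\eta^2}4$$

is negative definite.

## VI. CONCLUSION

For pH systems with known constant structure matrices that satisfy Assumptions 1 and 2, we have characterized the sensors that allow one controller to reject constant disturbances for every strongly convex Hamiltonian. The obstruction lies in the unmeasured directions of the state. It is expressed by the sign of a steady-state power form and a linear condition on the undamped efforts. Whenever there is no obstruction, a controller with the coupled energy of [1] solves the problem.

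The necessity results concern finite-dimensional, time-invariant $C^1$ controllers that give local exponential stability. They do not cover time-varying or adaptive gains such as those of [21]. The exact conditions for a prescribed separability pattern, beyond Proposition 4, and for state-dependent structure matrices are not settled here.
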